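# A Short Proof That the Adaptive ICA Function Separates and Orders Sources of Nonzero Kurtosis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matsuda and Yamaguchi justified their adaptive objective function for independent component analysis (ICA) by three theorems: it whitens Gaussian mixtures, it has a constrained local maximum at the true separating matrix, and its successive global maximization sorts the sources of nonzero kurtosis. We give short, self-contained proofs of all three in their setting, namely, exact expectations and an invertible real mixture of independent standardized sources with finite kurtoses above −2. The first two theorems follow from one application of Hadamard's inequality to the pairwise products of the outputs, with no Lagrange multiplier or Hessian. The argument also proves more: the true separating matrix is a global maximizer without any constraint, and the equality case identifies every maximizer. The ordering theorem follows by comparing each mixture with a single source, without convexity.

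**Index Terms**—Blind source separation, deflation, Hadamard's inequality, independent component analysis (ICA), kurtosis.

## I. INTRODUCTION

Independent component analysis (ICA) recovers independent signals from their linear mixtures. We write the model and its estimate as

$$
\mathbf x=\mathbf A\mathbf s,\qquad \mathbf y=\mathbf W\mathbf x=\mathbf B\mathbf s \tag{1}
$$

where $\mathbf s$ holds the $N$ sources, $\mathbf A$ is the mixing matrix, $\mathbf W$ is a candidate separating matrix, and $\mathbf B=(b_{ik})=\mathbf W\mathbf A$. Matsuda and Yamaguchi [1] choose $\mathbf W$ by maximizing the adaptive ICA function (AIF), which comes from treating the products $s_ks_l$ as Gaussian variables. Since these products are not Gaussian, they justify the AIF separately from its derivation. They prove that it whitens Gaussian sources [1, Th. 1], that $\mathbf A^{-1}$ is a local maximizer under the constraints $E(y_i^2)=1$ [1, Th. 2], and that deflation extracts the sources in order of a function of the kurtosis [1, Th. 3]. The last two are their main theoretical results, and local optimality takes most of the work.

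In this paper, we show that the derivation itself leads to a shorter proof. A Gaussian likelihood depends on the data only through their mean and covariance, and at $\mathbf W=\mathbf A^{-1}$ the approximation gets both exactly right. Hadamard's inequality turns this observation into a single chain of inequalities. Under the source assumptions of [1], listed in Section III-A, the chain shows that $\mathbf A^{-1}$ is an unconstrained global maximizer. Together with its equality case, it contains the first two theorems. For the ordering theorem, we show that, as long as a source of nonzero kurtosis remains, every proper mixture is strictly worse than some remaining source.

Section II reviews the earlier proofs and the ideas that we borrow. Section III defines the AIF and states the results. Section IV compares the proofs, and Section V concludes. The appendices give complete proofs and assume no result of [1].

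## II. RELATED WORKS

### A. Earlier Proofs for the AIF

The three theorems of [1] have three separate proofs. The Gaussian case is an optimization over the eigenvalues of the output covariance. Local optimality is obtained from the Karush–Kuhn–Tucker (KKT) conditions and the signs of the minors of a bordered Hessian. The ordering theorem combines the convexity of the criterion with a description of the extrema of the kurtosis on a sphere. For the last two proofs, [1] refers to [2] and [3] for details; our account of them follows [1]. The later paper [4] restates the ordering theorem and accelerates the algorithm. We know of no other proofs of these theorems, and of no earlier statement that $\mathbf A^{-1}$ maximizes the AIF globally without constraints.

### B. Gaussian Likelihood and Hadamard's Inequality

A Gaussian likelihood identifies a correctly specified mean and covariance even when the data are not Gaussian. This is a basic principle of pseudo maximum likelihood [5]. In source separation, Pham [6] and Pham and Cardoso [7] use the gap in Hadamard's inequality as a criterion for diagonalizing several covariance matrices of the outputs. In this paper, we apply that idea to one covariance matrix, that of the products of the outputs.

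### C. Kurtosis and Deflation

The principle that mixing moves independent variables toward Gaussianity is classical [8], [9], and it underlies cumulant contrasts [10] and deflation [11]. The results closest to the ordering theorem are [12, Th. 2(i)] for the absolute kurtosis, attributed there to Bugrien and Kent, and [13, Th. 4.1] for squared cumulants with Gaussian components allowed. Those criteria are even in the kurtosis, whereas the criterion of [1] is not. Our ordering proof is a version of the same classical argument that keeps track of the sign.

## III. OBJECTIVE FUNCTION

### A. Definition

The following assumptions hold throughout.

1) $\mathbf A$ is a real invertible $N\times N$ matrix.
2) The sources are real and independent, with $E(s_k)=0$, $E(s_k^2)=1$, and finite fourth moments.
3) Every kurtosis $\kappa_k=E(s_k^4)-3$ exceeds $-2$. This excludes only the uniform distribution on $\{-1,1\}$.

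Any number of the sources may be Gaussian. Put

$$
m_{ij}=E\big((y_iy_j-\delta_{ij})^2\big). \tag{2}
$$

For invertible $\mathbf W$, the AIF with its adaptive parameters eliminated is [1, eq. (22)]

$$
\Phi(\mathbf W)=2(N+1)\log|\det\mathbf W|-\sum_i\log m_{ii}-\sum_{i<j}m_{ij}, \tag{3}
$$

and $\Phi=-\infty$ for singular $\mathbf W$. The objective for the $i$th step of deflation is [1, eq. (24)]

$$
\Psi_i=-\log(\alpha_i+2)+\Big(\frac12-\frac1{\alpha_i+2}\Big)E(y_i^4-1), \tag{4}
$$

whose variables are the $i$th row of $\mathbf W$ and a parameter $\alpha_i>-2$. The criterion of non-Gaussianity is

$$
\Upsilon(\kappa)=\kappa-2\log\frac{\kappa+2}{2}. \tag{5}
$$

### B. Second-Order Features

Let $\varphi(\mathbf s)=(s_ks_l)_{k\le l}$. The entries of $\varphi(\mathbf s)$ are pairwise uncorrelated, and

$$
\operatorname{Var}(s_k^2)=\kappa_k+2,\qquad \operatorname{Var}(s_ks_l)=1\quad(k<l). \tag{6}
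$$

The features transform linearly:

$$
\varphi(\mathbf y)=\mathbf T\varphi(\mathbf s),\qquad \det\mathbf T=(\det\mathbf B)^{N+1}. \tag{7}
$$

Finally, for all $i$ and $j$,

$$
\operatorname{Cov}(y_i^2,y_j^2)=2\Big(\sum_k b_{ik}b_{jk}\Big)^2+\sum_k\kappa_kb_{ik}^2b_{jk}^2. \tag{8}
$$

These standard identities also appear in [1]. Appendix A proves them.

### C. Mathematical Properties

*1) General Case Without Constraints:* We first determine all the maximizers of $\Phi$.

**Theorem 1:** Under assumptions 1)–3), every $\mathbf W$ satisfies

$$
\Phi(\mathbf W)\le\Phi(\mathbf A^{-1}). \tag{9}
$$

Equality holds if and only if $E(\mathbf y\mathbf y^T)=\mathbf I$ and every source of nonzero kurtosis equals one of the outputs up to sign.

The proof is in Appendix B. By (6) and (7), we know the determinant of the covariance matrix of $\varphi(\mathbf y)$. Its diagonal entries are at most the numbers $m_{ij}$, so Hadamard's inequality and $\log u\le u-1$ give (9).

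*2) Gaussian Case:* When all the kurtoses vanish, only the whitening condition remains in Theorem 1. This proves [1, Th. 1].

**Corollary 2:** If all the sources are Gaussian, then $\mathbf W$ maximizes $\Phi$ if and only if $E(\mathbf y\mathbf y^T)=\mathbf I$.

Other positive source variances are covered by absorbing the scales into $\mathbf A$.

*3) Normalization Constraint:* The next statement contains [1, Th. 2].

**Corollary 3:** Under assumptions 1)–3), $\mathbf A^{-1}$ is a global, and hence local, maximizer of $\Phi$ subject to $E(y_i^2)=1$ for all $i$. It is a strict local maximizer if and only if at most one $\kappa_k$ is zero.

*Proof:* The matrix $\mathbf A^{-1}$ satisfies the constraints, so the first claim follows from (9). Suppose that at most one kurtosis is zero. At any maximizer, $\mathbf B$ is orthogonal and at least $N-1$ of its rows are signed coordinate vectors. Hence $\mathbf B$ is a signed permutation matrix. There are finitely many of these, so the maximum is strict locally. If two kurtoses are zero, every rotation of those two sources preserves both the constraints and equality in (9). ∎

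A remark after [1, Th. 2] says that the constraint is necessary for non-Gaussian sources, already when $N=1$. Theorem 1 shows that it is not needed for the function (3). As a direct check, for $N=1$,

$$
\Phi(w)=4\log|w|-\log E\big((w^2x^2-1)^2\big)=-\log E\big((x^2-w^{-2})^2\big). \tag{10}
$$

This is largest when $w^{-2}=E(x^2)$, that is, when $E(y^2)=1$.

*4) Gram–Schmidt Orthonormalization:* The following is the ordering theorem [1, Th. 3].

**Theorem 4:** Under assumptions 1)–3), let $K$ be the number of nonzero kurtoses. For $i=1,\dots,N$ in turn, maximize $\Psi_i$ globally subject to $E(y_iy_j)=\delta_{ij}$ for $j\le i$. Each maximum is attained. For every choice of maximizers, $y_1,\dots,y_K$ are, up to sign, the $K$ sources of nonzero kurtosis, in nonincreasing order of $\Upsilon(\kappa_k)$. The remaining outputs have zero kurtosis.

The proof is in Appendix C and is independent of Theorem 1. Together, the two theorems show that this greedy procedure ends at an unconstrained global maximizer of $\Phi$.

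The words "non-Gaussian source" in [1, Th. 3] mean $\kappa_k\ne0$, as the discussion following that theorem indicates. This reading is necessary. If every source takes the values $-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$, then every unit-variance mixture has zero kurtosis, and $\Psi_i$ does not depend on the row.

### D. Criteria of Non-Gaussianity

Since $\Upsilon'(\kappa)=\kappa/(\kappa+2)$ has the sign of $\kappa$,

$$
\Upsilon(t\kappa)<\Upsilon(\kappa)\qquad(\kappa>-2,\ \kappa\ne0,\ 0\le t<1). \tag{11}
$$

Once $\alpha_i$ is eliminated, Appendix C uses no other property of $\Upsilon$. It therefore applies to every criterion satisfying (11), convex or not.

No weaker property suffices. For two sources with kurtoses $\kappa\neq0$ and $0$, the unit-variance mixture $b_1s_1+b_2s_2$ has kurtosis $t\kappa$, where $t=b_1^4$ ranges over $[0,1]$. Thus (11) is exactly the condition for $\pm s_1$ to be the only maximizers in all such models.

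## IV. COMPARISON OF THE PROOFS

Table I lists what each proof needs beyond the identities of Section III-B.

**TABLE I.** Steps of the proofs

| Result | Proof in [1] | Present proof |
|---|---|---|
| Optimality of $\mathbf A^{-1}$ | KKT multipliers, all second derivatives, a bordered Hessian of order $N^2+N$, an induction on its minors, and the bordered determinantal criterion | The chain (12), and one covariance computed in two ways for strictness |
| Gaussian case | Eigenvalue parametrization, KKT conditions, and a scalar concavity check | A special case of the same theorem |
| Ordering | A convexity lemma, a lemma on the extrema of the kurtosis, and induction | One comparison with a single source, and induction |

The largest saving is in the first two rows, where a shorter argument gives a stronger conclusion. The Hessian calculation does supply the explicit curvature at $\mathbf A^{-1}$, which is not part of the theorem and which we do not compute.

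The saving in the third row is smaller, because the outline in [1] is already short. The direct comparison removes both of its lemmas. It also avoids a case that the outline leaves open: an extremum of the kurtosis need not be a source. For example, when $N=2$ and $\kappa_1=\kappa_2>0$, the minimum is attained at $(s_1+s_2)/\sqrt2$.

## V. CONCLUSION

We have reproved the three theorems of [1] by elementary inequalities. Under assumptions 1)–3), the true separating matrix maximizes the AIF globally without any constraint, because the Gaussian approximation has the correct mean and covariance in the feature space. Deflation orders the sources of nonzero kurtosis because the criterion increases away from zero. These results concern exact expectations and global maxima. They do not address finite samples, the Gaussianity test of [1], or the convergence of a local search.

## APPENDIX A
## PROOF OF (6)–(8)

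Two different squares $s_k^2$ and $s_l^2$ are independent. In any other pair of different entries of $\varphi(\mathbf s)$, some source occurs exactly once. Then the entry containing it and the product of the two entries both have mean zero, so the covariance is zero. The variances in (6) are $E(s_k^4)-1$ and $E(s_k^2)E(s_l^2)$.

Since $\mathbf y\mathbf y^T=\mathbf B\mathbf s\mathbf s^T\mathbf B^T$, we take for $\mathbf T$ the matrix of the map $\mathbf X\mapsto\mathbf B\mathbf X\mathbf B^T$ on symmetric matrices, in the coordinates $(X_{kl})_{k\le l}$. Suppose that $\mathbf B$ has a complex eigenbasis $\mathbf v_k$ with eigenvalues $\lambda_k$. Then the matrices $\mathbf v_k\mathbf v_l^T+\mathbf v_l\mathbf v_k^T$ with $k\le l$ form an eigenbasis of this map, so

$$
\det\mathbf T=\prod_{k\le l}\lambda_k\lambda_l=(\det\mathbf B)^{N+1}.
$$

Such matrices $\mathbf B$ are dense, and (7) follows by continuity.

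Expanding $y_i^2$ and $y_j^2$ in the uncorrelated entries of $\varphi(\mathbf s)$ gives

$$
\operatorname{Cov}(y_i^2,y_j^2)=\sum_k(\kappa_k+2)b_{ik}^2b_{jk}^2+4\sum_{k<l}b_{ik}b_{il}b_{jk}b_{jl},
$$

which is (8). ∎

## APPENDIX B
## PROOF OF THEOREM 1

Hadamard's inequality states that the determinant of a positive definite matrix is at most the product of its diagonal entries, with equality only for a diagonal matrix. Indeed, after rescaling to unit diagonal, the eigenvalues have mean 1. Their product is then at most 1, with equality only if they all equal 1.

*The inequality.* We may assume that $\mathbf W$ is invertible. The covariance matrix of $\varphi(\mathbf y)$ is $\mathbf C=\mathbf T\operatorname{Cov}(\varphi(\mathbf s))\mathbf T^T$, which is positive definite. By (6) and (7),

$$
\begin{aligned}
2(N+1)\log|\det\mathbf B|+\sum_k\log(\kappa_k+2)
&=\log\det\mathbf C\\
&\le\sum_{i\le j}\log\operatorname{Var}(y_iy_j)\\
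&\le\sum_{i\le j}\log m_{ij}\\
&\le\sum_i\log m_{ii}+\sum_{i<j}(m_{ij}-1).
\end{aligned}\tag{12}
$$

The three inequalities use, in order, Hadamard's inequality, the identity $m_{ij}=\operatorname{Var}(y_iy_j)+(E(y_iy_j)-\delta_{ij})^2$, and $\log u\le u-1$.

At $\mathbf W=\mathbf A^{-1}$, we have $m_{ii}=\kappa_i+2$ and $m_{ij}=1$ for $i<j$. Hence the last expression in (12) minus the first is exactly $\Phi(\mathbf A^{-1})-\Phi(\mathbf W)$. This proves (9).

*Necessity of the equality conditions.* Suppose that equality holds throughout (12). The second inequality gives $E(\mathbf y\mathbf y^T)=\mathbf I$, so $\mathbf B$ is orthogonal and $s_k=\sum_jb_{jk}y_j$. The first shows that the entries of $\varphi(\mathbf y)$ are uncorrelated, as are those of $\varphi(\mathbf s)$. We can therefore compute one covariance in two ways, expanding in $\varphi(\mathbf y)$ on the left and in $\varphi(\mathbf s)$ on the right:

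$$
b_{ik}b_{il}\,m_{ii}=\operatorname{Cov}(y_i^2,s_ks_l)=b_{ik}b_{il}\,(2+\delta_{kl}\kappa_k). \tag{13}
$$

Let $\kappa_k\ne0$ and choose $i$ with $b_{ik}\ne0$. Taking $l=k$ gives $m_{ii}=2+\kappa_k\ne2$. Taking $l\ne k$ then gives $b_{il}=0$. Thus $y_i=\pm s_k$.

*Sufficiency.* Under the stated conditions, $\mathbf B$ is orthogonal, and each column $k$ with $\kappa_k\ne0$ is a signed coordinate vector. By (8), $m_{ij}=1$ for $i\ne j$, and the numbers $m_{ii}$ are a permutation of the numbers $\kappa_k+2$. Since $|\det\mathbf B|=1$, the two ends of (12) agree. ∎

## APPENDIX C
## PROOF OF THEOREM 4

Let $y=\sum_kb_ks_k$ with $\sum_kb_k^2=1$ be a candidate for $y_i$. By (8), its kurtosis is

$$
\kappa(y)=\sum_kb_k^4\kappa_k>-2. \tag{14}
$$

Applying $\log u\le u-1$ with $u=(\kappa(y)+2)/(\alpha_i+2)$ to (4) gives

$$
\Psi_i\le\tfrac12\Upsilon(\kappa(y))-\log2, \tag{15}
$$

with equality exactly at $\alpha_i=\kappa(y)$. Each step therefore maximizes $\Upsilon(\kappa(y))$.

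Let $i\le K$, and suppose inductively that $y_1,\dots,y_{i-1}$ are sources up to sign. The admissible $y$ are the unit-variance combinations of the remaining sources, at least one of which has nonzero kurtosis. Suppose that $y$ involves two or more sources, so that $\sum_kb_k^4<1$. We claim that some remaining source $s_k$ satisfies $\Upsilon(\kappa_k)>\Upsilon(\kappa(y))$.

If $\kappa(y)=0$, any remaining source of nonzero kurtosis will do, by (11). Otherwise, (14) reads

$$
\sum_kb_k^4\,\frac{\kappa_k}{\kappa(y)}=1,
$$

with the sum over the remaining sources. The weights sum to less than 1, so some ratio $\kappa_k/\kappa(y)$ exceeds 1. Then (11) with $t=\kappa(y)/\kappa_k$ proves the claim.

It follows that the maximum is attained, and that the maximizers are exactly the remaining sources with the largest $\Upsilon(\kappa_k)$, up to sign. By (11), these have $\kappa_k\ne0$. This completes the induction and gives the stated order.

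After $K$ steps, only sources of zero kurtosis remain. By (14), every admissible $y$ then has $\kappa(y)=0$ and is a maximizer. ∎

## REFERENCES

[1] Y. Matsuda and K. Yamaguchi, "A unifying objective function of independent component analysis for ordering sources by non-Gaussianity," *IEEE Trans. Neural Netw. Learn. Syst.*, 2018, doi: 10.1109/TNNLS.2018.2806959.

[2] Y. Matsuda and K. Yamaguchi, "Adaptive objective function of ICA by Gaussian approximation in second-order polynomial feature space," in *Proc. IJCNN*, 2016, pp. 2382–2389.

[3] Y. Matsuda and K. Yamaguchi, "Gram–Schmidt orthonormalization to the adaptive ICA function for fixing the permutation ambiguity," in *Proc. Int. Conf. Neural Inf. Process.*, 2016, pp. 152–159.

[4] Y. Matsuda and K. Yamaguchi, "Efficient estimation of unique components in independent component analysis by matrix representation," arXiv:2408.17118, 2024.

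[5] C. Gourieroux, A. Monfort, and A. Trognon, "Pseudo maximum likelihood methods: Theory," *Econometrica*, vol. 52, no. 3, pp. 681–700, 1984.

[6] D.-T. Pham, "Joint approximate diagonalization of positive definite Hermitian matrices," *SIAM J. Matrix Anal. Appl.*, vol. 22, no. 4, pp. 1136–1152, 2001.

[7] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, no. 9, pp. 1837–1848, 2001.

[8] D. Donoho, "On minimum entropy deconvolution," in *Applied Time Series Analysis II*. New York, NY, USA: Academic, 1981, pp. 565–608.

[9] O. Shalvi and E. Weinstein, "New criteria for blind deconvolution of nonminimum phase systems (channels)," *IEEE Trans. Inf. Theory*, vol. 36, no. 2, pp. 312–321, 1990.

[10] P. Comon, "Independent component analysis, a new concept?" *Signal Process.*, vol. 36, no. 3, pp. 287–314, 1994.

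[11] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, no. 1, pp. 59–83, 1995.

[12] J. Miettinen, S. Taskinen, K. Nordhausen, and H. Oja, "Fourth moments and independent component analysis," *Statist. Sci.*, vol. 30, no. 3, pp. 372–390, 2015.

[13] J. Virta, K. Nordhausen, and H. Oja, "Projection pursuit for non-Gaussian independent components," arXiv:1612.05445, 2016.
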